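# Private Halfspace Learning with Public Positives

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning a halfspace in $\mathbb R^d$ when the positive examples are public and the negative examples must be kept differentially private. Bassily, Moran and Nandi (2020) introduced this problem and gave an exponential-time learner that reaches error $\alpha$ from $\widetilde O(d^2/(\varepsilon\alpha))$ examples. We give an $(\varepsilon,\delta)$-private learner that runs in polynomial time and uses $\widetilde O(d/(\varepsilon\alpha))$ examples, counting public and private examples together. This is optimal up to logarithmic factors, even among learners with unlimited running time. The guarantee holds for every realizable distribution, and the sample size depends on neither a margin nor the precision of the data. The learner relies on a new way of keeping leverage scores small under deletions, which rescales each point a polylogarithmic number of times on average, however ill-conditioned the data is.

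## 1 Introduction

Differential privacy can make simple learning problems impossible. Even thresholds on the real line cannot be learned privately from a finite sample (Bun et al., 2015; Alon et al., 2019). Often, however, only one of the two classes is sensitive. Healthy participants in a medical study may be willing to share their records while patients are not. Borrowers in good standing may have no objection to disclosure while those who defaulted do. In these cases public data is available, but its support is disjoint from that of the private data.

Bassily, Moran and Nandi (2020) formalized this as learning from a private-public mixture with label-determined privacy. They showed that halfspaces in $\mathbb R^d$ become learnable, from $\widetilde O(d^2/(\varepsilon\alpha))$ examples in the realizable case. Their learner selects from a list whose size is exponential in $d$. Without privacy, linear programming learns from $\widetilde O(d/\alpha)$ examples in polynomial time. This leaves open whether one class can be protected while keeping both polynomial time and a nearly linear sample size. To our knowledge, no polynomial-time learner has been published for this model at any sample size.

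We show that both can be achieved together. Our learner covers the positive class with a growing family of cones. In each round it privately selects one public point, moves a linear function toward that point, and deletes the public points that are now covered. Distances are measured in a norm defined by the public points that remain.

There can be about $d$ rounds, and this creates two difficulties. First, composing the privacy cost over the rounds would lose a factor $\sqrt d$. We avoid the loss by charging each private point only for its squared correlation with the points that were actually selected. Second, the rounds use about $d$ different norms, all fitted to the same $\widetilde O(d)$ public points, so the output could overfit. We maintain the norms so that the whole sequence can be approximated with $\widetilde O(d)$ real parameters.

Our contributions are as follows.

- In Section 2, we state the problem and give a lower bound of $\Omega(d/(\varepsilon\alpha))$ examples as a benchmark.
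- In Section 3, we show how to keep leverage scores small under deletions with few rescalings.
- In Section 4, we build a weak learner that covers a constant fraction of the positives and few negatives.
- In Section 5, we obtain our main result, a polynomial-time learner that uses $\widetilde O(d/(\varepsilon\alpha))$ examples.

## 2 Learning with Public Positives

### 2.1 Theoretical Setup

The only assumption on the data is realizability.

**Assumption 1.** The learner receives $n$ labeled examples drawn i.i.d. from a distribution on $\mathbb R^d\times\{+,-\}$. There is an affine halfspace, open or closed, such that an example is positive exactly when it lies in the halfspace.

Since both open and closed halfspaces are allowed, it does not matter which label is the public one.

**Definition 1** (Bassily et al., 2020). Two samples are *neighbors* if one is obtained from the other by replacing a negative example with another negative example. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$*-private* if for all neighbors $S,S'$, realizable or not, and all events $E$,
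$$\Pr[\mathcal A(S)\in E]\le e^{\varepsilon}\Pr[\mathcal A(S')\in E]+\delta .$$
It is $(\alpha,\beta)$*-accurate* if, under Assumption 1, it outputs a classifier of error at most $\alpha$ with probability at least $1-\beta$.

The classifier need not be a halfspace. We identify it with the set that it labels positive. All four parameters lie in $(0,1)$, except that we allow $\delta=0$ where stated. Privacy and accuracy are proved for arbitrary real inputs. Running times refer to rational inputs and are measured against their bit length.

### 2.2 Lower Bound

A standard packing argument gives the benchmark. All proofs are in the Appendix.

**Theorem 1** (Lower bound). *Let $d\ge2$, $\alpha\le 1/100$, $\beta\le1/2$ and $0\le\delta\le\varepsilon/16$. Every $(\varepsilon,\delta)$-private, $(\alpha,\beta)$-accurate learner uses $n\ge\lfloor d/2\rfloor/(128\,\varepsilon\alpha)$ examples.*

| Learner | Total examples | Privacy | Time |
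|---|---|---|---|
| Bassily et al. (2020) | $\widetilde O(d^2/(\varepsilon\alpha))$ | $(\varepsilon,0)$ | exponential |
| Corollary 1 | $\widetilde O(d^2/(\varepsilon\alpha))$ | $(\varepsilon,0)$ | polynomial |
| **Theorem 2** | $\widetilde O(d/(\varepsilon\alpha))$ | $(\varepsilon,\delta)$ | polynomial |
| Any learner (Theorem 1) | $\Omega(d/(\varepsilon\alpha))$ | $(\varepsilon,\delta)$ | any |

*Table 1: Guarantees for realizable halfspaces with one public class.*

### 2.3 Notation and Parameters

We append a coordinate $1$ to every point, so points are nonzero vectors in $\mathbb R^D$ with $D=d+1$. For a positive semidefinite matrix $\Sigma$ with pseudoinverse $\Sigma^+$, define
$$\|x\|_\Sigma=\sup\{v\cdot x:\ v^\top\Sigma v\le1\}.$$
This equals $(x^\top\Sigma^+x)^{1/2}$ on the range of $\Sigma$ and is infinite elsewhere. It can only grow when $\Sigma$ decreases in the semidefinite order. Division by an infinite norm gives $0$.

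Let $C_0$ be a sufficiently large absolute constant, and set
$$L=\Big\lceil C_0\ln\frac{2d}{\alpha\beta\delta}\Big\rceil,\qquad m=DL^{26},\qquad N=\lceil m/\varepsilon\rceil,$$
$$u=L^{-25},\qquad a=L^{-7},\qquad \theta=R=L^4,\qquad \lambda=\frac{a^2m}{L^2N},\qquad\gamma=\frac{4L}{a}.$$
We use throughout that $L$ is large, that $m\le2^{L/8}$, and that $m=DL/u$. The exponents are chosen for ease of verification.

## 3 Rescaling under Deletions

This section concerns only public points $x_1,\dots,x_m$. We maintain an *active set* $A\subseteq[m]$ and a positive multiple $y_i$ of each $x_i$. Put
$$\Sigma=\sum_{i\in A}y_iy_i^\top,\qquad \tau_i=\|y_i\|_\Sigma^2 .$$
The numbers $\tau_i\in[0,1]$ are the *leverage scores*, and they sum to the rank of $\Sigma$. For $B\subseteq A$, let $\operatorname{rk}B$ be the rank of $\{x_i:i\in B\}$.

Initially $A=[m]$, and $y_i$ is $x_i$ times the power of two for which $\|y_i\|_{\Sigma^0}\in(1/2,1]$, where $\Sigma^0=\sum_ix_ix_i^\top$.

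Deleting points raises the leverage scores of the others. A high score can be lowered by shrinking its point, but that raises other scores, so one deletion can set off a long cascade. Algorithm 1 responds by lowering its target level until the cascade stops doubling in size. The slack created in this way pays for all the points that were changed.

> **Algorithm 1: Rebalance**
>
> 1. While some $B\subseteq A$ has $|A\setminus B|<(4/u)(\operatorname{rk}A-\operatorname{rk}B)$, set $A\leftarrow B$. We call the removed points *pruned*.
> 2. Let $C_{L+1}=\emptyset$. For $\ell=L,L-1,\dots,1$:
>    - While some $i\in A$ has $\tau_i>\ell u$, set $y_i\leftarrow(1-\frac1{4L})\,y_i$.
>    - Let $C_\ell$ be the set of indices shrunk so far in this call.
>    - If $|C_\ell|\le2|C_{\ell+1}|$, return.

Choices are made by a fixed deterministic rule. A *run* starts from the initial scaling, calls Rebalance, and then alternates between deleting an arbitrary set of active points and calling Rebalance. The matrix $\Sigma$ only decreases during a run. The first lemma says that the procedure is efficient and keeps the scores in range.

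**Lemma 1** (Leverage bounds). *Every call terminates, and afterwards $1/(4m)\le\tau_i\le Lu$ for all $i\in A$. At most $4m/L$ points are pruned in a run. For rational inputs, a run with at most $m+1$ calls takes polynomial time, and all $y_i$ have polynomial bit length.*

A *rescaling* is a pair consisting of a call and an index $i$ such that the call changes $y_i$, by any factor. The next lemma bounds their number with no dependence on the condition number.

**Lemma 2** (Few rescalings). *A run contains at most $5L^2m$ rescalings.*

## 4 Weak Learner

Algorithm 2 proceeds in rounds. In round $t$ the active set is $A_t$, the matrix is $\Sigma_t$, and we write $\|\cdot\|_t=\|\cdot\|_{\Sigma_t}$. The round chooses a step $b_t$ and sets $v_t=v_{t-1}+b_t$. For any point $x$, define
$$e_t(x)=\frac{v_{t-1}\cdot x}{\|x\|_t},\qquad h_t(x)=\frac{b_t\cdot x}{\|x\|_t},\qquad f_t(x)=e_t(x)+h_t(x),\qquad V_t(x)=\sum_{s\le t}h_s(x)^2 .$$
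Thus $e_t$ and $f_t$ are the margins before and after the step. A point $z$ is *live* in round $t$ if $V_{t-1}(z)\le R$ and $f_s(z)<\theta$ for all $s<t$. We write $c_+=\max(c,0)$.

> **Algorithm 2: Weak Learner**
>
> **Inputs:** public points $x_1,\dots,x_m$ and a multiset $Z$ of at most $N$ private points.
>
> Apply the initial scaling, call Rebalance, and set $v_0=0$. For $t=1,2,\dots$, while $A_t\neq\emptyset$:
>
> 1. Compute
> $$r_t=\sum_{i\in A_t}(2a-v_{t-1}\cdot y_i)\,y_i\;-\;\lambda\sum_{z\in Z\text{ live}}e_t(z)_+\frac{z}{\|z\|_t}$$
> and the scores $q_t(j)=y_j^\top\Sigma_t^+r_t$ for $j\in A_t$.
> 2. Draw $j_t\in A_t$ with probability proportional to $\exp(\gamma q_t(j))$.
> 3. Set $b_t=\Sigma_t^+y_{j_t}$ and $v_t=v_{t-1}+b_t$.
> 4. Delete $j_t$. Also delete every $i$ with $v_t\cdot y_i\ge a$, and call these points *covered*.
> 5. Call Rebalance.
>
> **Output:** $g=\{x:\ V_{t-1}(x)\le R\text{ and }f_t(x)\ge\theta\text{ for some round }t\}$.

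The number of rounds $T$ is at most $m$. Given the public points, the *transcript* $(j_1,\dots,j_T)$ determines every $\Sigma_t$ and $v_t$, and hence $g$.

The analysis has three steps. The first is privacy. A private point influences a round only while it is live, so along every transcript its squared influences have a bounded sum.

**Lemma 3** (Privacy). *Fix the public points. The transcript is $(\varepsilon,\delta)$-differentially private with respect to inserting, deleting or replacing one point of $Z$.*

The second step shows that the algorithm stops early and captures few private points. We call the input *separated* if some $w$ satisfies $w\cdot x_i>0$ for all $i$ and $w\cdot z\le0$ for all $z\in Z$. On the range of $\Sigma_t$, such a $w$ is a positive combination of the available steps, so one of those steps must have a good score.

**Lemma 4** (Progress). *On a separated input, the following holds with probability at least $1-2^{-L}$:*
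$$T\le 26m/L^5\qquad\text{and}\qquad|Z\cap g|\le26N/L^4 .$$

The third step passes from the sample to the distribution. For the public points, this is where Lemma 2 keeps the sample size nearly linear.

**Lemma 5** (Generalization). *Suppose that the input is separated with probability one.*

*(a) If $Z$ is fixed and $x_1,\dots,x_m$ are i.i.d. from $P$, then $P(g)\ge1/8$ with probability at least $1-2\cdot2^{-L}$.*

*(b) If $x_1,\dots,x_m$ are fixed and $Z$ consists of $N$ i.i.d. points from $Q$, then $Q(g)\le1/L^2$ with probability at least $1-2\cdot2^{-L}$.*

## 5 Full Learner

A union of $L$ weak classifiers covers almost all positives and at most a $1/L$ fraction of the negatives. Intersecting $L$ such unions removes the remaining negatives.

> **Algorithm 3: Full Learner**
>
> Split the sample by position into $L^2$ batches of $\lceil4LN/\alpha\rceil$ examples. For $k=1,\dots,L$:
>
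> 1. Let $W_-=\bigcap_{k'<k}G_{k'}$, which is the whole space when $k=1$.
> 2. For $l=1,\dots,L$, let $W_+$ be the complement of $\bigcup_{l'<l}g_{k,l'}$ and take a new batch.
>    - If it has fewer than $m$ positives in $W_+$, set $g_{k,l}=\emptyset$.
>    - Otherwise obtain $g_{k,l}$ by running Algorithm 2 on its first $m$ positives in $W_+$ and its first $N$ negatives in $W_-$ (all of them if there are fewer).
> 3. Set $G_k=\bigcup_lg_{k,l}$.
>
> **Output:** $\bigcap_kG_k$.

**Theorem 2** (Main result). *Algorithm 3 is $(\varepsilon,\delta)$-private and $(\alpha,\beta)$-accurate, and it uses*
$$n=O\!\left(\frac d{\varepsilon\alpha}\,\ln^{29}\frac{2d}{\alpha\beta\delta}\right)$$
*examples in total. On rational inputs it can be implemented in polynomial time with the same guarantees, and its output can be evaluated in polynomial time.*

A larger $N$ gives pure privacy. This recovers the realizable guarantee of Bassily et al. (2020), up to logarithmic factors, in polynomial time.

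**Corollary 1.** *There is a polynomial-time, $(\varepsilon,0)$-private, $(\alpha,\beta)$-accurate learner that uses $\frac{d^2}{\varepsilon\alpha}\operatorname{polylog}\frac{2d}{\alpha\beta}$ examples.*

**Remark 1.** The bit length of the data affects only the running time. If both classes are private, the sample size must grow with the precision of the data, even for $d=1$ (Alon et al., 2019).

**Remark 2.** Bassily et al. (2020) also treat agnostic learning, which our results do not cover. Efficient distribution-free agnostic learning of halfspaces is believed to be impossible even without privacy (Daniely, 2016).

## 6 Related Works

The closest work is that of Bassily et al. (2020). They use Helly's theorem to show that a good classifier can be found among intersections of at most $d$ halfspaces defined by the public points. They then select one with the exponential mechanism of McSherry and Talwar (2007). In semi-private learning (Beimel et al., 2013; Alon, Bassily and Moran, 2019), the public and private examples have the same distribution. Those algorithms use the public data to approximate the private distribution, which is not possible here.

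Fully private learning of halfspaces requires some restriction on the data. One line of work considers finite grids (Beimel et al., 2019; Kaplan et al., 2020; Karni and Tsfadia, 2026). Efficient algorithms are known whose sample size depends on a margin or on the bit length (Nguyen et al., 2020; Kaplan et al., 2025), or which assume a particular kind of marginal distribution (Racca et al., 2026).

Alternating perceptron steps with changes of norm goes back to Dunagan and Vempala (2008). Rescaling individual points to remove the dependence on conditioning is due to Forster (2002). Hopkins et al. (2020) amortize over repeated Forster transforms to get nearly linear query bounds for point location. Diakonikolas et al. (2021) use such transforms to learn with a sample size independent of the bit length, and their generalization bound for a single transform uses order $d^2$ examples. Lowering leverage scores by reweighting a few rows is due to Cohen et al. (2015). The graded levels in Algorithm 1 resemble the density thresholds of Itai et al. (1981).

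Charging an individual only for the rounds that affect them appears in the private set cover algorithm of Gupta et al. (2010) and in the individual filters of Feldman and Zrnic (2021). Lemma 3 is a second-order version of the former argument that allows signed scores. Lemma 5 combines leverage score sampling (Spielman and Srivastava, 2011) with the classical perceptron and double-sample arguments.

## 7 Conclusion

When one class is public, realizable halfspaces can be learned privately in polynomial time from a nearly optimal number of examples, with no assumption on margin or precision. The logarithmic factors are large, and we make no claim that the algorithm is practical as stated. Reducing them is a natural next step, as is finding a polynomial-time learner that has a nearly linear sample size under pure privacy.

# Appendix

## A Proofs

We use three published results.

**Fact 1** (Edmonds, 1965). For a positive integer $K$, a finite family $A$ of vectors contains $K$ disjoint bases of its span if and only if $|A\setminus B|\ge K(\operatorname{rk}A-\operatorname{rk}B)$ for all $B\subseteq A$. For rational vectors, the matroid partition algorithm finds a violating $B$ in polynomial time if one exists.

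**Fact 2** (Tropp, 2012). Consider independent positive semidefinite $r\times r$ random matrices, each of norm at most $\eta$, whose sum has expectation $I$. All eigenvalues of the sum lie in $[1/2,2]$ with probability at least $1-2re^{-1/(8\eta)}$.

**Fact 3** (Warren, 1968; Goldberg and Jerrum, 1995). A list of $M$ real polynomials of degree at most $\Delta$ in $K\le M$ variables takes at most $(8e\Delta M/K)^K$ sign patterns in $\{-,0,+\}^M$.

### A.1 Proofs for Section 2

**Proof of Theorem 1.** Take $r=\lfloor d/2\rfloor$ unit circles in orthogonal planes through the origin, with $M$ equally spaced points on each, where $M$ is large. On circle $j$, choose one of these points $z_j$ uniformly and independently. The halfspace $\{x:\sum_jz_j\cdot x\le\cos(2\pi/M)\}$ contains all $rM$ points except $z_1,\dots,z_r$. An example is a uniformly chosen $z_j$ with probability $8\alpha$, and is otherwise uniform on the remaining points.

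Let $F$ be the set of the $rM$ points that the output labels negative, replaced by $\emptyset$ if it has more than $rM/16$ elements. An output of error at most $\alpha$ labels as negative at least $7/8$ of the $z_j$ and at most a $2\alpha$ fraction of the other points. Hence, for a uniformly random index $j$, we have $\Pr[z_j\in F]\ge7/16$.

Now draw the positive examples uniformly from all $rM$ points instead. This changes probabilities by at most $n/M$. Let $c_j$ be the number of negative examples on circle $j$, and let $k=128\alpha n/r$. Markov's inequality gives $\Pr[c_j>k]\le1/16$, so
$$\Pr[z_j\in F,\ c_j\le k]\ge3/8-n/M .$$

Replace these $c_j$ examples by copies of an independent uniform point of circle $j$. The resulting sample is independent of $(j,z_j)$, and $z_j$ is uniform on all $rM$ points. On this sample, therefore, $\Pr[z_j\in F]\le1/16$. Group privacy gives
$$3/8-n/M\le e^{k\varepsilon}\,(1/16+\delta/\varepsilon)\le e^{k\varepsilon}/8 .$$
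Letting $M\to\infty$ yields $k\varepsilon\ge\ln3>1$, which is the claim. ∎

### A.2 Proofs for Section 3

We first record how the leverage scores move.

- **(S1)** As long as $y_i$ is active and unchanged, $\tau_i$ does not decrease, because $\Sigma$ only decreases.
- **(S2)** When a set of points is deleted, the remaining scores gain in total at most the sum of the deleted scores, because the rank does not increase.
- **(S3)** When $y_i$ is shrunk at level $\ell$, its new score exceeds $(\ell-\frac12)u$, and the other scores gain in total exactly what $\tau_i$ loses.

For (S3), the step multiplies $y_iy_i^\top$ by at least $1-\frac1{2L}$ and decreases $\Sigma$. The new score thus exceeds $(1-\frac1{2L})\ell u\ge(\ell-\frac12)u$. The rank is unchanged.

**Proof of Lemma 1.** Each pruning step removes fewer than $4/u$ points per unit of rank lost. So at most $4D/u=4m/L$ points are pruned.

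Initially $y_iy_i^\top\preceq\Sigma^0$ for each $i$, so $\Sigma\preceq m\Sigma^0$ and $\tau_i\ge1/(4m)$. By (S1) and (S3), an active point that has ever been shrunk has $\tau_i\ge u/2\ge1/(4m)$. The lower bound therefore holds at all times.

We next bound the number of shrinking steps. Let $y_i^0$ be the initial vectors, and write $y_i=e^{-n_i/2}y_i^0$ with $n_i\ge0$. For a linearly independent set $B$, let $\operatorname{gr}(B)>0$ be the Gram determinant of $(y_i^0)_{i\in B}$. Let $\Gamma=\max_B|\ln\operatorname{gr}(B)|$. This is finite, and it is polynomial in the input length for rational inputs.

Consider any moment in step 2 with $A\ne\emptyset$, and let $E=\sum_{i\in A}n_i$. Give each basis $B\subseteq A$ the weight
$$\omega(B)=\operatorname{gr}(B)\exp\Big(-\sum_{i\in B}n_i\Big).$$
By the Cauchy–Binet formula, $\Omega=\sum_B\omega(B)$ is the determinant of $\Sigma$ on its range. Removing $y_i$ multiplies this determinant by $1-\tau_i$. So the distribution $p(B)=\omega(B)/\Omega$ satisfies $\Pr_p[i\in B]=\tau_i$. Its entropy $H(p)$ is at most $m$, which gives
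$$\ln\Omega=\mathbb E_p\ln\omega(B)+H(p)\le\Gamma-\sum_{i\in A}\tau_in_i+m\le\Gamma-\frac{uE}2+m .$$
After pruning, Fact 1 provides $4/u$ disjoint bases. One of them has $\sum_{i\in B}n_i\le uE/4$, so $\ln\Omega\ge-\Gamma-uE/4$. Combining the two bounds gives
$$E\le4(2\Gamma+m)/u .$$

Each shrinking step adds at least $1/(2L)$ to some $n_i$. Each point is therefore shrunk at most $8L(2\Gamma+m)/u$ times in the whole run. This proves termination and the claims on time and bit length. Finally, a call that ends at level $\ell$ leaves every score at most $\ell u\le Lu$. ∎

**Proof of Lemma 2.** Define
$$E_k=\sum_{i\in A}(\tau_i-ku)_+,\qquad\Psi=\sum_{k=1}^LE_k .$$
After the pruning in the first call, $\Psi\le LD$. Between the end of one call and step 2 of the next, some set of points is removed. Each of them had score at most $Lu$ at the end of the earlier call. By (S1) and (S2), $\Psi$ increases by at most $L^2u$ per removed point. The total of these increases is at most $L^2um$.

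Now consider step 2 of one call. It returns at some level $\ell\ge1$, since otherwise $|C_1|\ge2^{L-1}>m$. We claim that it lowers $\Psi$ by at least $|C_\ell|u/4$. If $\ell=L$, then $C_L=\emptyset$ and nothing changes, so assume $\ell<L$. By (S3), a shrinking step at a level above $k$ does not increase $E_k$. There are three cases.

- For $k<\ell$, every step is at a level above $k$, so $E_k$ does not increase.
- For $k>\ell$, the final value of $E_k$ is $0$.
- For $k=\ell$, the final value is also $0$. At the end of level $\ell+1$, every point of $C_{\ell+1}$ has score above $(\ell+\frac12)u$, by (S3) and (S1). At that moment $E_\ell\ge|C_{\ell+1}|u/2\ge|C_\ell|u/4$, and $E_\ell$ was at least this large at the start of step 2.

This proves the claim. The call makes $|C_\ell|$ rescalings and $\Psi\ge0$, so the total number of rescalings is at most
$$\frac4u\,(LD+L^2um)=4m+4L^2m\le5L^2m.\qquad∎$$

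### A.3 Proofs for Section 4

Let $x$ lie in the range of $\Sigma_t$. By Cauchy–Schwarz, every $j\in A_t$ satisfies
$$|y_j^\top\Sigma_t^+x|\le\sqrt{\tau_j}\,\|x\|_t\le\|x\|_t.\tag{1}$$
In particular $|h_t|\le1$. Since $j_t$ is deleted, $\Sigma_{t+1}\preceq\Sigma_t-y_{j_t}y_{j_t}^\top$. As $\tau_{j_t}<1$, the Sherman–Morrison formula shows that the right side has pseudoinverse $\Sigma_t^++b_tb_t^\top/(1-\tau_{j_t})$. Therefore
$$\|x\|_{t+1}^2\ge\|x\|_t^2+(b_t\cdot x)^2.\tag{2}$$

The rounds in which a point $z$ is live form an initial segment. Because the norms grow, $e_t(z)_+\le f_{t-1}(z)_+$, where $f_0=0$. So along every transcript,
$$e_t(z)_+\le\theta\ \text{ whenever $z$ is live},\qquad\sum_{t:\ z\text{ live}}h_t(z)^2\le R+1.\tag{3}$$

**Proof of Lemma 3.** Take two neighboring multisets and fix a prefix $j_1,\dots,j_{t-1}$. Whether a point is live, and what it contributes to $r_t$, depend only on that point and the prefix. The contributions of the common points are thus equal in the two runs.

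Let $\Delta_t(j)$ be the value of $\gamma q_t(j)$ in the first run minus its value in the second. Put
$$\kappa=\gamma\lambda\theta=\frac{4m}{L^4N}\le\frac{4\varepsilon}{L^4},\qquad\sigma=\frac{12\varepsilon}{L^2}.$$
At most two points contribute to $\Delta_t$. By (1) and (3), for every $j$ and along every transcript,
$$|\Delta_t(j)|\le2\kappa\le\sigma,\qquad\sum_t\Delta_t(j_t)^2\le4\kappa^2(R+1)\le\sigma^2.\tag{4}$$

Let $\mathbb E_t$ denote expectation over the choice made in round $t$ of the first run, given the prefix. The log-likelihood ratio of a transcript is $\mathcal L=\sum_t\mathcal L_t$, where
$$\mathcal L_t=\Delta_t(j_t)+\ln\mathbb E_te^{-\Delta_t}.\tag{5}$$

Let $\rho=1/(4\sigma)\ge1$. For $|s|\le1/4$ we have $e^{s-3s^2}\le1+s-s^2$. This follows from $\ln(1+c)\ge c-c^2$, valid for $|c|\le1/2$, with $c=s-s^2$. Hence
$$\mathbb E_te^{\rho\Delta_t-3\rho^2\Delta_t^2}\le\exp\big(\rho\,\mathbb E_t\Delta_t-\rho^2\,\mathbb E_t\Delta_t^2\big).$$
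Also $e^{-s}\le1-s+s^2$ for $|s|\le1$, so
$$\big(\mathbb E_te^{-\Delta_t}\big)^\rho\le\exp\big(-\rho\,\mathbb E_t\Delta_t+\rho\,\mathbb E_t\Delta_t^2\big).$$
Multiplying the two bounds gives $\mathbb E_t\exp(\rho\mathcal L_t-3\rho^2\Delta_t(j_t)^2)\le1$. Iterating over the at most $m$ rounds and using (4), we obtain
$$\mathbb Ee^{\rho\mathcal L}\le e^{3\rho^2\sigma^2}=e^{3/16}.$$
By Markov's inequality, $\Pr[\mathcal L>\varepsilon]\le e^{3/16-L^2/48}\le\delta$. This implies $(\varepsilon,\delta)$-differential privacy. ∎

**Proof of Lemma 4.** *Every round has a good step.* Each $i\in A_t$ satisfies $v_{t-1}\cdot y_i<a$, because it was not covered and shrinking preserves this inequality. Let $w$ separate the input. Since $r_t$ lies in the range of $\Sigma_t$,
$$\sum_{j\in A_t}(w\cdot y_j)\,q_t(j)=w^\top\Sigma_t\Sigma_t^+r_t=w\cdot r_t\ge a\sum_{i\in A_t}w\cdot y_i .$$
All the coefficients $w\cdot y_j$ are positive, so $\max_jq_t(j)\ge a$. Consequently $q_t(j_t)<3a/4$ has conditional probability at most $me^{-\gamma a/4}=me^{-L}$. With probability at least $1-m^2e^{-L}\ge1-2^{-L}$, every round has $q_t(j_t)\ge3a/4$. We assume this from now on.

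*A potential.* Let $\varphi_t(z)=f_s(z)_+$, where $s$ is the last round up to $t$ in which $z$ is live, and let $\varphi_0=0$. Using the vectors $y_i$ as they are at the start of round $t$, define
$$\Phi_t=\frac12\sum_{i\in A_t}(2a-v_{t-1}\cdot y_i)^2+\frac\lambda2\sum_{z\in Z}\varphi_{t-1}(z)^2 .$$
Then $\Phi_1\le2a^2m$. Round $t$ changes the potential in three ways.

1. The step changes the public part by $-\sum_i(2a-v_{t-1}\cdot y_i)(b_t\cdot y_i)+\frac12\tau_{j_t}$, since $\sum_i(b_t\cdot y_i)^2=\tau_{j_t}$. Here $\frac12\tau_{j_t}\le Lu/2\le a/4$.
2. For a live $z$, we have $\frac12f_t(z)_+^2\le\frac12e_t(z)_+^2+e_t(z)_+h_t(z)+\frac12h_t(z)^2$ and $e_t(z)_+\le\varphi_{t-1}(z)$. The other private terms do not change.
3. Deletions remove nonnegative terms. A rescaling moves $v_t\cdot y_i<a$ toward $0$, so it raises its term by at most $2a^2$.

The linear terms in items 1 and 2 add up to $-q_t(j_t)$. Summing over the rounds and using Lemma 2 and (3),
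$$\Phi_{T+1}+\frac{aT}2\le2a^2m+10a^2L^2m+\frac\lambda2N(R+1)\le13a^2L^2m .$$
It follows that $T\le26aL^2m=26m/L^5$.

If $z\in g$, then $z$ is live in the first round with $f_t(z)\ge\theta$ and is not live afterwards. So $\varphi_T(z)\ge\theta$, and
$$|Z\cap g|\le\frac{26a^2L^2m}{\lambda\theta^2}=\frac{26N}{L^4}.\qquad∎$$

For Lemma 5(a), we approximate the run by an object with few parameters. A *dyadic interval* is a set $\{k2^r+1,\dots,(k+1)2^r\}\subseteq[T]$ with integers $k,r\ge0$. The binary expansion of $t$ partitions $[t]$ into a family $\mathcal J(t)$ of at most $L$ dyadic intervals. The total length of all dyadic intervals is at most $LT$.

Let $X$ be a set of at most $2m$ points, and let $K=m/L^3$. A *sketch over $X$* consists of a number $T\le m$ and at most $K$ terms. Each term is of one of two kinds:

- a *matrix term* $(x,I,c)$, with $x\in X$, an interval $I\subseteq[T]$, and a real $c>0$;
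- a *vector term* $(x,J,c)$, with $x\in X$, a dyadic interval $J$, and a real $c$.

A sketch defines
$$M_t=\sum_{\substack{\text{matrix terms }(x,I,c)\\ t\in I}}c\,xx^\top,\qquad\tilde v_J=M_{\max J}^+\sum_{\text{vector terms }(x,J,c)}c\,x,\qquad\tilde v_t=\sum_{J\in\mathcal J(t)}\tilde v_J .$$
It *accepts* $x\in X$ if there is a $t\in[T]$ such that $\|x\|_{M_s}$ is finite for all $s\le t$ and both of the following hold:

1. $\tilde v_t\cdot x\ge\sqrt8\,\theta\,\|x\|_{M_t}$.
2. The set $[t]$ can be split into at most $41L^3$ intervals, on each of which $\|x\|_{M_s}^2$ varies by a factor of at most $8$.

**Lemma 6** (Counting sketches). *The number of subsets of $X$ that are the accepted set of some sketch is at most $\exp(O(m/L^2))$.*

**Proof.** There are $m^{O(K)}$ choices for everything except the real coefficients. Fix one such choice. It determines the range of each $M_t$, since matrix coefficients are positive. In a fixed orthonormal basis of that range, $M_t^+$ is an adjugate divided by a positive determinant. Both have degree at most $D$ in the coefficients.

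Acceptance is determined by the signs of
$$\tilde v_t\cdot x,\qquad(\tilde v_t\cdot x)^2-8\theta^2x^\top M_t^+x,\qquad x^\top M_s^+x-8\,x^\top M_t^+x$$
for $x\in X$ and $s,t\le T$. Multiply each expression by the squared product of all the determinants. We obtain $O(m^3)$ polynomials of degree $O(mD)=O(m^2)$ in at most $K$ variables. By Fact 3 they have $m^{O(K)}$ sign patterns. Finally, $K\ln m\le m/L^2$. ∎

**Lemma 7** (Sketching a run). *Consider any execution of Algorithm 2 with $T\le26m/L^5$, and any set $X$ of at most $2m$ points containing $x_1,\dots,x_m$. Some sketch over $X$ accepts $x_i$ for at least $m/2$ indices $i$ and accepts only points of $g$.*

**Proof.** The execution is fixed throughout. The random choice below only serves to show that a sketch exists.

*Matrix terms.* Keep each index of $[m]$ independently with probability $p=8L^2u$. Let $M_t$ be $1/p$ times the sum of $y_iy_i^\top$ over the kept indices in $A_t$, using the vectors of round $t$. After whitening by $\Sigma_t$, each summand has norm at most $Lu/p=1/(8L)$. By Fact 2, with probability at least $1-2Dme^{-L}>1/2$,
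$$\tfrac12\Sigma_t\preceq M_t\preceq2\Sigma_t\qquad\text{for all }t\le T.\tag{6}$$
A kept index needs one matrix term for each value that $y_i$ takes. By Lemma 2, the expected number of terms is at most $6pL^2m$. By Markov's inequality, some choice satisfies (6) and uses at most $12pL^2m\le K/2$ terms. Fix that choice. Then $M_t$ and $\Sigma_t$ have the same range, and their squared norms agree within a factor of $2$.

*Vector terms.* Let $J$ be a dyadic interval, and put $k=\max J$ and $v_J=\sum_{s\in J}b_s$. Let $W$ be the range of $M_k$, with inner product $\langle x,x'\rangle=x^\top M_k^+x'$. For $x\in W$, Cauchy–Schwarz together with (1), (2) and (6) gives
$$(v_J\cdot x)^2\le|J|\sum_{s\in J}(b_s\cdot x)^2\le2|J|\,\|x\|_k^2\le4|J|\,\|x\|_{M_k}^2 .$$
So on $W$ we have $v_J\cdot x=\langle\xi,x\rangle$ for some $\xi\in W$ with $\langle\xi,\xi\rangle\le4|J|$.

Start from $\tilde\xi=0$. While some $x\in X\cap W$ has $|\langle\xi-\tilde\xi,x\rangle|>\|x\|_{M_k}$, add to $\tilde\xi$ the projection of $\xi-\tilde\xi$ onto $x$. Each step lowers the squared norm of $\xi-\tilde\xi$ by more than $1$, so there are at most $4|J|$ steps. Record each step as a vector term. Then $\tilde v_J=M_k^+\tilde\xi$, and
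$$|(\tilde v_J-v_J)\cdot x|\le\|x\|_{M_k}\qquad\text{for all }x\in X\cap W .$$
Over all $J$, this uses at most $4LT\le104m/L^4\le K/2$ terms. Summing over $\mathcal J(t)$, and using (6) and the growth of the norms, we obtain
$$|(\tilde v_t-v_t)\cdot x|\le\sqrt2L\,\|x\|_t\le\theta\,\|x\|_t\qquad\text{for all }x\in X\text{ with }\|x\|_t<\infty.\tag{7}$$

*Half of the public points are accepted.* Every index is eventually selected, pruned or covered. At most $26m/L^5$ are selected and at most $4m/L$ are pruned. By Lemma 2, at most $m/8$ are rescaled more than $40L^2$ times. So at least $m/2$ indices are covered and are rescaled at most $40L^2$ times.

Let $i$ be such an index, covered in round $t$. Then
$$f_t(x_i)=\frac{v_t\cdot y_i}{\sqrt{\tau_i}}\ge\frac a{\sqrt{Lu}}=L^5\ge5\theta .$$
By (7) and (6), $\tilde v_t\cdot x_i\ge4\theta\|x_i\|_t\ge\sqrt8\,\theta\|x_i\|_{M_t}$, which is condition 1.

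Between rescalings, $\|x_i\|_s^2$ is proportional to $\tau_i$, which is nondecreasing and lies in $[1/(4m),1]$. Each such stretch splits into at most $L$ intervals on which $\|x_i\|_s^2$ varies by a factor of at most $2$. There are at most $41L^2$ stretches, so (6) gives condition 2.

*Accepted points lie in $g$.* Suppose $x$ is accepted with witness $t$. Condition 1 and (6) give $\tilde v_t\cdot x\ge2\theta\|x\|_t$, so $f_t(x)\ge\theta$ by (7).

On each interval $[s_1,s_2]$ from condition 2, (6) gives $\|x\|_{s_2}^2\le32\|x\|_{s_1}^2$. By (1) and (2),
$$\sum_{s=s_1}^{s_2}h_s(x)^2\le\frac{\|x\|_{s_2}^2-\|x\|_{s_1}^2}{\|x\|_{s_1}^2}+1\le32 .$$
Hence $V_t(x)\le32\cdot41L^3\le R$, and $x\in g$. ∎

**Proof of Lemma 5.** Let $\mathcal E$ be the event in Lemma 4. It fails with probability at most $2^{-L}$.

(a) Draw an independent sample $x_1',\dots,x_m'$ from $P$, and let $X$ be the set of all $x_i$ and $x_i'$. Suppose that $\mathcal E$ holds and $P(g)<1/8$. By Markov's inequality, with conditional probability at least $1/2$, at most $m/4$ of the $x_i'$ lie in $g$. In that case Lemma 7 gives a sketch over $X$ that accepts at least $m/2$ of the $x_i$ and at most $m/4$ of the $x_i'$.

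We bound the probability that such a sketch exists. Swap each pair $(x_i,x_i')$ independently with probability $1/2$. This preserves the joint distribution, the set $X$, and the family of accepted sets. For a fixed subset of $X$, Hoeffding's inequality shows that the first count exceeds the second by at least $m/4$ with probability at most $e^{-m/32}$. By Lemma 6,
$$\Pr[\mathcal E\text{ and }P(g)<1/8]\le2\exp\big(O(m/L^2)-m/32\big)\le2^{-L}.$$

(b) Transcripts of length at most $26m/L^5$ define at most $\exp(26m/L^4)$ sets, and this family does not depend on $Z$. By a Chernoff bound, a fixed set of $Q$-measure above $1/L^2$ contains at most $N/(2L^2)$ points of $Z$ with probability at most $\exp(-N/(8L^2))$. On $\mathcal E$ we have $|Z\cap g|\le26N/L^4\le N/(2L^2)$. Since $N\ge m$,
$$\Pr[\mathcal E\text{ and }Q(g)>1/L^2]\le\exp\big(26m/L^4-m/(8L^2)\big)\le2^{-L}.\qquad∎$$

### A.4 Proofs for Section 5

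**Proof of Theorem 2.** The sample size is $L^2\lceil4LN/\alpha\rceil=O(dL^{29}/(\varepsilon\alpha))$.

*Privacy.* Neighboring samples differ in one batch. The transcripts from earlier batches have the same distribution under both samples, so condition on them. Whether the differing batch leads to a call, and the public input to that call, are the same for both samples. Its private input changes by at most one insertion, deletion or replacement, so Lemma 3 applies. Everything later is computed from the transcripts and from batches on which the two samples agree.

*Accuracy.* Let $\mu_+(B)$ be the probability that an example is positive and lies in $B$, and define $\mu_-(B)$ likewise. Under Assumption 1, every input to Algorithm 2 is separated. If the target halfspace is closed, this follows by shifting its boundary slightly toward the finitely many negatives.

Fix a batch and condition on the past. If $\mu_+(W_+)\ge\alpha/(2L)$, then by a Chernoff bound the batch has at least $N\ge m$ positives in $W_+$, except with probability $e^{-N/4}$. The same holds for negatives in $W_-$. Given which positions are selected, the selected points are independent draws from the corresponding conditional distributions.

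Apply Lemma 5 and a union bound over the $L^2$ batches. Except with probability $6L^22^{-L}\le\beta/2$, every batch satisfies both of the following:

- If $\mu_+(W_+)\ge\alpha/(2L)$, then $\mu_+(W_+\cap g_{k,l})\ge\mu_+(W_+)/8$.
- If $\mu_-(W_-)\ge\alpha/(2L)$, then $\mu_-(W_-\cap g_{k,l})\le\mu_-(W_-)/L^2$.

By the first property, each $G_k$ misses positive mass at most $\max\{\alpha/(2L),(7/8)^L\}=\alpha/(2L)$. The output therefore misses positive mass at most $\alpha/2$. By the second, each outer iteration divides $\mu_-(W_-)$ by at least $L$ until it falls below $\alpha/(2L)$. The output therefore contains negative mass at most $\max\{\alpha/(2L),L^{-L}\}\le\alpha/2$.

*Running time.* By Lemma 1, all $y_i$ are rational with polynomial bit length. So are $\Sigma_t^+$, $b_t$ and $v_t$. The vector $r_t$ and the sums $V_t$ involve only squared norms, and the test $f_t(x)\ge\theta$ can be done by checking a sign and squaring. Thus the scores, and membership in the output, can be computed exactly in polynomial time.

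It remains to sample $j_t$. By (1), $|v_{t-1}\cdot y_i|\le m$ for active $i$, so the exponents $\gamma q_t(j)$ are polynomially bounded. With polynomially many random bits we can therefore match each selection probability within a factor $e^{\pm\varepsilon/(4m)}$. This changes the probability of any transcript of one call by a factor within $e^{\pm\varepsilon/4}$. We run the algorithm with parameters $(\varepsilon/2,\delta/2)$. The implementation is then $(\varepsilon,\delta)$-private, and the failure probability of each call at most doubles, so the total is at most $\beta$. ∎

**Proof of Corollary 1.** Define $L$ with $\delta=1/2$, and take $N=\lceil m^2/\varepsilon\rceil$. Lemmas 4 and 5 use only $N\ge m$, so accuracy is unchanged. In the proof of Lemma 3 we now have $\kappa\le4\varepsilon/(L^4m)$. By (4) and (5), $|\mathcal L_t|\le4\kappa$ in each of the at most $m$ rounds. Hence $|\mathcal L|\le\varepsilon/2$ for every transcript. The finite-precision sampling above adds at most $\varepsilon/2$ to this bound, and the rest of the proof of Theorem 2 applies with $\delta=0$. ∎
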